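# Change-point detection by the fused quantile method for an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the group fused penalty in linear models with change-points rests on the assumption that the design is non-degenerate on short windows. This excludes even a linear trend. We determine what happens without that assumption. For the usual Euclidean penalty and a continuous design there is a sharp threshold, which for two regressors is the angle through which the design vector turns between change-points. On one side of it, the method is consistent with total squared prediction error $O_{\mathbb P}(\log^2 n)$. On the other side it is inconsistent for every tuning parameter, and for a linear trend its error is at least $n^{1/3-o(1)}$. We then replace the Euclidean norm by explicit seminorms computed from the design. The resulting convex fused estimator attains the oracle prediction rate, up to logarithmic factors, for **every** design. No eigenvalue, compatibility or moment condition is needed, and the numbers of regressors and of change-points may grow.

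## 1. Introduction

This paper deals with a linear model whose coefficient vector changes at unknown observations. The group fused estimator adds to the loss the sum of the norms of consecutive coefficient differences. We ask for which designs it works, and whether the norms can be chosen so that it works for all of them.

With the least squares loss, this penalty was studied by Chan, Yau and Zhang [5] for autoregressions and by Qian and Su [16] for regressions. Ciuperca and Maciak [6] introduced the quantile version, which allows heavy tails. These analyses need the normalized Gram matrix to stay non-degenerate on windows of length $o(n)$. With two or more regressors that vary continuously in rescaled time, this never holds. An example is the design $(1,i/n)$ of the simulation study in [6].

Much more is known for the piecewise constant model. Near-parametric risk bounds are given in [8, 12], pointwise results for the quantile loss in [10, 22], and a dual analysis of detection in [18]. Trend filtering extends the risk bounds to splines [12], but these results do not cover discontinuous piecewise polynomials. For such signals, fused penalties on the coefficients have been used numerically [17]. Giryes, Elad and Bruckstein [11] note their poor recovery and the absence of guarantees, and turn to an $\ell_0$ formulation. Combinatorial segmentation does have near-optimal guarantees, for arbitrary designs [1] and for polynomials [21]. To our knowledge, no fused penalty was known to have them in either setting.

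We first identify the designs for which the Euclidean penalty works (Theorems 3.1–3.3). The simulation model of [6] is not among them, and no other fixed norm repairs the method for a linear trend. Our main result, Theorem 4.1, shows that seminorms which depend on the location remove every condition on the design.

Section 2 gives the model and assumptions. Section 3 treats the Euclidean penalty and Section 4 the design-adaptive one. Section 5 works out examples. The proofs of the theorems and corollaries are in the appendix.

## 2. Model and assumptions

Throughout, $c$ and $C$ are positive constants not depending on $n$, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max(a,0)$. We observe
$$Y_i=x_i^\top\beta_i^*+\varepsilon_i,\qquad i=1,\dots,n,$$
with deterministic $x_i\in\mathbb R^p$. There are unknown indices $1=t_0<t_1<\dots<t_K<t_{K+1}=n+1$ such that $\beta_i^*=\phi_k$ for $t_k\le i<t_{k+1}$. The jumps $\vartheta_k=\phi_k-\phi_{k-1}$ are nonzero. Put $d_i=\min_{0\le k\le K+1}|i-t_k|$.

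For a *path* $\beta=(\beta_1,\dots,\beta_n)$ write
$$\theta_i=\beta_i-\beta_{i-1},\qquad \mathrm{TV}(\beta)=\sum_{i=2}^n\|\theta_i\|,\qquad f(\beta)=(x_i^\top\beta_i)_{i\le n}.$$
Its coefficient error is $\Delta=\beta-\beta^*$ and its prediction error is $\delta=\delta(\beta)=f(\beta)-f(\beta^*)$. The loss is
$$G(\beta)=\sum_{i=1}^n\rho_\tau(Y_i-x_i^\top\beta_i),\qquad \rho_\tau(u)=u(\tau-\mathbf 1_{\{u<0\}}),\quad \tau\in(0,1).$$
An estimator is called *consistent* if
$$\mathrm{Err}(\beta)=\frac1n\sum_{i=1}^n\|\Delta_i\|+\big(\mathrm{TV}(\beta)-\mathrm{TV}(\beta^*)\big)_+$$
tends to zero in probability.

**Assumptions:**

- **(H1)** The errors are independent. Their distribution functions satisfy $F_i(0)=\tau$ and $|F_i(u)-\tau|\ge c_0\min(|u|,1)$ for all $u$, with $c_0>0$.
- **(H2)** $x_i=x(i/n)$, where $x:[0,1]\to\mathbb R^p\setminus\{0\}$ is continuous and its values on each nondegenerate interval span $\mathbb R^p$. Moreover, $K\ge1$ and the $\phi_k$ are fixed, and $t_k=\lceil ns_k\rceil$ for $1\le k\le K$, with fixed $0=s_0<s_1<\dots<s_{K+1}=1$.
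- **(H3)** For given $h=2^J\ge2$ and $B\ge1$, we have $t_{k+1}-t_k\ge h$ for all $k$, and $\|f(\beta^*)\|_\infty\le B$.

Assumption (H1) involves no moments and covers Cauchy errors. Assumption (H3) places no restriction on the design. Under (H2), compactness shows that for each $a>0$ and all large $n$,
$$\sum_{i\in I}(x_i^\top b)^2\ge c_an\|b\|^2\quad\text{for all }b\in\mathbb R^p\text{ and all intervals }I\text{ with }|I|\ge an.\tag{1}$$

Under (H2), consistency forces the jumps away from the true change-points to have vanishing total size. It holds for any estimator with exactly $K$ jumps, located up to $o(n)$, and consistent segment coefficients.

Assumption (A3) of [6] is incompatible with (H2) when $p\ge2$, even if it is imposed only on windows of some length $o(n)$. Our negative results therefore lie outside the hypotheses of [6].

## 3. Change-point detection by the Euclidean fused method

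Let $\check\beta$ be any minimizer of
$$G(\beta)+\lambda\,\mathrm{TV}(\beta).\tag{2}$$
This is the quantile fused estimator of [6], whose $n\lambda_n$ is our $\lambda$. Assumption (H2) is in force in this section.

Put $u_k=\vartheta_k/\|\vartheta_k\|$ for $1\le k\le K$, and $u_0=u_{K+1}=0$. A *chain* for segment $k$ is a finite sequence $v_0=u_k,v_1,\dots,v_M=u_{k+1}$, together with times $s_k=\sigma_1\le\dots\le\sigma_M=s_{k+1}$, such that
$$v_j-v_{j-1}\in\mathbb R\,x(\sigma_j),\qquad j=1,\dots,M.$$
Thus a chain travels from one jump direction to the next, always moving parallel to the current design vector. Define
$$\kappa_k=\inf_{\text{chains}}\ \max_{0<j<M}\|v_j\|,\qquad \kappa=\max_{0\le k\le K}\kappa_k .$$
The number $\kappa$ plays the part that the irrepresentability constant [23] plays for the LASSO.

**Theorem 3.1.**

*(i) Suppose that $\kappa<1$ and (H1) holds. There is $C_0$ such that, if $C_0\sqrt{n\log n}\le\lambda=o(n/\log n)$, then $\check\beta$ is consistent and*
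$$\|\delta(\check\beta)\|^2=O_{\mathbb P}(\lambda^2n^{-1}\log n).$$
*For the smallest such $\lambda$, this is $O_{\mathbb P}(\log^2n)$.*

*(ii) Suppose that $\kappa>1$ and $x$ has bounded variation. There are $c>0$ and $n_0$ such that $\mathrm{Err}(\check\beta)\ge c$ for all $n\ge n_0$, all $\lambda>0$, all responses $Y\in\mathbb R^n$ and all minimizers.*

**Remark 3.1.** Part (ii) is deterministic, so it covers every data-driven choice of $\lambda$. Its proof applies to any finite convex loss. It also applies when the norm in (2) is any norm $\nu$ that is differentiable at the $\vartheta_k$. One then takes $u_k=\nabla\nu(\vartheta_k)$ and computes $\kappa$ in the dual norm.

For two regressors the threshold is explicit. Write $x(t)=\|x(t)\|(\cos\omega(t),\sin\omega(t))$ with $\omega$ continuous, and put $e(t)=(-\sin\omega(t),\cos\omega(t))$. The *turning* $\Theta_k\in(0,\infty]$ is the total variation of $\omega$ on $[s_k,s_{k+1}]$. Let
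$$\psi_k=\arcsin\langle u_k,e(s_k)\rangle .$$
Then $\psi_0=\psi_{K+1}=0$. For $1\le k\le K$, we have $|\psi_k|<\pi/2$ exactly when the regression function is discontinuous at $s_k$.

**Theorem 3.2.** *Let $p=2$. If $|\psi_{k+1}-\psi_k|>\Theta_k$, then $\kappa_k>1$. If $|\psi_{k+1}-\psi_k|<\Theta_k$ and $|\psi_k|,|\psi_{k+1}|<\pi/2$, then $\kappa_k<1$.*

Hence the method recovers all discontinuous changes at given locations if the design makes a half turn on each inner segment and a quarter turn on each outer one. These angles cannot be reduced.

When $\kappa>1$, the fitted values also suffer.

**Theorem 3.3.** *Let $x(t)=(1,t)$ and $\kappa>1$. Suppose that the errors are iid with a bounded density and $\mathbb P[\varepsilon_1<0]=\tau$. For every $a>0$, with probability tending to one,*
$$\|\delta(\check\beta)\|^2\ge n^{1/3-a}$$
*simultaneously for all $\lambda>0$ and all minimizers.*

We make no claim about the boundary case $\kappa=1$.

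## 4. Design-adaptive fused quantile method

In this section $x_1,\dots,x_n$ are arbitrary, and $p$ and $K$ may depend on $n$.

For an interval of integers $W$, let $P_W$ be the orthogonal projection of $\mathbb R^n$ onto
$$\{(x_j^\top b\,\mathbf 1_{\{j\in W\}})_{j\le n}:\ b\in\mathbb R^p\}.$$
A *window* is an interval of integers that meets $\{1,\dots,n\}$ and has length in $\{2,4,\dots,h\}$. If $W'$ and $W''$ are its two halves, put
$$D_W=P_{W'}+P_{W''}-P_W .$$
This is an orthogonal projection of rank at most $p$. The quantity $\|D_Wy\|^2$ is the decrease in the residual sum of squares of $y$ when a break is allowed at the middle of $W$.

Let $S_i(\theta)=(x_j^\top\theta\,\mathbf 1_{\{j\ge i\}})_{j\le n}$ be the signal produced by a jump $\theta$ at $i$. Define the seminorms
$$N_i(\theta)=\sum_{W}\frac{\|D_WS_i(\theta)\|}{|W|},\tag{3}$$
where the sum is over all windows. An interval *straddles* $i$ if it contains both $i-1$ and $i$. Only windows that straddle $i$ contribute to (3), and there are fewer than $2h$ of them.

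Let $\mathcal B$ be the set of paths with $\|f(\beta)\|_\infty\le B$ that are constant on the first $h$ and on the last $h$ observations. Our estimator is
$$\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathcal B}\Big\{G(\beta)+\lambda\sum_{i=2}^nN_i(\beta_i-\beta_{i-1})\Big\}.\tag{4}$$
This is a second-order cone program. A minimizer exists, because the objective and constraints depend only on a linear image of $\beta$ in which the problem is coercive.

The estimator is equivariant under invertible linear changes of the regressors. If $x_i\equiv1$, then $N_i(\theta)=\frac14\sum_{j=1}^J2^{j/2}|\theta|$ wherever a jump is allowed. The penalty is then the ordinary fused LASSO penalty.

**Theorem 4.1.** *Assume (H1) and (H3), and let $\lambda\ge4\sqrt{p+\log h}$. Put*
$$\mu=\frac{c_0}{2B},\qquad R=\lambda^2K\log_2h+\frac{2pn}{h}.$$
*Then, for every design,*
$$\mathbb E\|\delta(\hat\beta)\|^2\le\frac{8R}{\mu^2},\qquad \mathbb E\sum_{i:\,d_i\ge h}N_i(\hat\theta_i)\le\frac{4R}{\mu\lambda}.$$
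*The same bounds hold with $\mu=1$ and $B=\infty$ if $G$ is replaced by $\frac12\|Y-f(\beta)\|^2$ and, in place of (H1), the errors are independent with $\mathbb Ee^{u\varepsilon_i}\le e^{u^2/2}$ for all $u$.*

The idea is that the penalty dominates the multiscale seminorm $\sum_W\|D_Wf(\beta)\|/|W|$ of the fitted values, with equality when the jumps are $h$-separated. The true path is therefore always a cheapest path for its own fitted values, whatever the design.

The $D_W$ are design-dependent versions of Alpert's multiwavelet projections [2], averaged over shifts as in [7]. Links between total variation and Haar shrinkage go back at least to [20]. Location-dependent scalar weights appear in [4], and wavelet-type preconditioning of ill-conditioned regressions in [13].

**Remark 4.1.** Suppose that the errors are standard Gaussian and that design blocks of length $h$ have rank $p$. The $h$-separated signals then contain a linear space of dimension $p\lfloor n/h\rfloor$, so no estimator has worst-case risk below this number. Since $K<n/h$, the least squares bound with the smallest $\lambda$ is minimax up to a factor $O\big((1+p^{-1}\log h)\log h\big)$. Some spacing condition is necessary even for $x_i\equiv1$ [9].

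In particular, the threshold of Section 3 disappears.

**Corollary 4.1.** *Assume (H1)–(H3), with $B$ fixed, $h\ge cn$ and $\lambda=4\sqrt{p+\log h}$. Whatever the value of $\kappa$, the estimator $\hat\beta$ is consistent and $\mathbb E\|\delta(\hat\beta)\|^2=O(\log^2n)$.*

Like other fused estimators, $\hat\beta$ may have extra jumps. They can be removed in the spirit of [3, 15]. For an interval $I\subset\{1,\dots,n\}$ let
$$M_I(y)=\min_b\Big(\sum_{i\in I}(y_i-x_i^\top b)^2\Big)^{1/2}.$$
Fix $\alpha\in(0,1)$ and put $\zeta=\mu^{-1}\sqrt{8R/\alpha}$. Call $I$ *flagged* if $|I|\le h/2$ and $M_I(f(\hat\beta))>\zeta$.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that for each $1\le k\le K$ there is an integer $l_k\le h/4$ with $M_{[t_k-l_k,\,t_k+l_k)}(f(\beta^*))>2\zeta$. With probability at least $1-\alpha$, the union of the flagged intervals has exactly $K$ connected components. On the same event, a shortest flagged interval in the $k$-th component straddles a jump $\hat t_k$ of $\hat\beta$, and every such jump satisfies $|\hat t_k-t_k|<2l_k$.*

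Consider a polynomial design in the setting of Corollary 4.1. If the $j$-th derivative jumps at $s_k$, rescaling shows that $M^2_{[t_k-l,\,t_k+l)}(f(\beta^*))\ge c\,l^{2j+1}n^{-2j}$ for large $l\le h/4$. Therefore
$$|\hat t_k-t_k|\le C(n^{2j}\log^2n)^{1/(2j+1)}.$$
This is the minimax localization rate of [21], up to a logarithmic factor.

## 5. Regression examples

**The simulation model of [6].** Here $x(t)=(1,t)$, and the changes are at $0.2$, $0.5$ and $0.7$, with jumps $(2.4,-7)$, $(-3.5,8)$ and $(1.6,-2)$. This gives $(\psi_1,\psi_2,\psi_3)\approx(-1.44,\,1.52,\,-1.51)$.

| Segment | $[0,0.2]$ | $[0.2,0.5]$ | $[0.5,0.7]$ | $[0.7,1]$ |
|---|---|---|---|---|
| Turning required | 1.44 | 2.96 | 3.03 | 1.51 |
| Turning available | 0.20 | 0.27 | 0.15 | 0.17 |

All four segments fail, so Theorems 3.1(ii) and 3.3 apply. This agrees with Table 2 of [6], where the location error of the three-jump quantile fused fit under normal errors is $0.12$, $0.11$ and $0.10$ for $n=20$, $100$ and $500$. We do not analyze the reweighted second step of [6], whose theory relies on a consistent first step. The estimator (4) is consistent in this model, with squared prediction error $O_{\mathbb P}(\log^2n)$.

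**A level shift.** Let $x(t)=(1,t)$, $K=1$ and $\vartheta_1=(1,0)$. Then $|\psi_1|=\arctan s_1$ and $\Theta_1=\pi/4-\arctan s_1$. The Euclidean method fails whenever $s_1>\sqrt2-1$, and in particular in the middle of the sample.

**An integrated regressor.** Let $x(t)=(1,w(t))$, where $w$ is a Brownian path independent of the errors (compare [19]). Almost surely, every $\Theta_k$ is infinite and every change is discontinuous. So Theorem 3.1(i) applies conditionally on $w$.

**No fixed norm suffices for a linear trend.** Let $\nu$ be any norm on $\mathbb R^2$, and put $b(s)=\nu(-s,1)$ and $b_0=\nu(1,0)$. Consider the ramp with jumps $(-s,1)$ at $s$ and $(s',-1)$ at $s'>s$, where $\nu$ is differentiable at both vectors. This excludes only countably many locations.

Along a chain for the middle segment, the numbers
$$q_j=\langle v_j,(-\sigma_j,1)\rangle=\langle v_{j-1},(-\sigma_j,1)\rangle$$
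run from $b(s)$ to $-b(s')$. Also, $|q_{j+1}-q_j|$ is at most $(\sigma_{j+1}-\sigma_j)b_0$ times the dual norm of $v_j$. Hence
$$\kappa_1\ge\frac{b(s)+b(s')}{(s'-s)b_0}.$$
Take admissible $s<s'<s''$ near $1/4$, $1/2$ and $3/4$. The triangle inequality gives $b(s)+b(s'')\ge(s''-s)b_0$, so the ratio exceeds one for $(s,s')$ or for $(s',s'')$. By Remark 3.1, the method with norm $\nu$ fails on that ramp.

## Appendix A. Proofs

### A.1. Auxiliary lemmas and their proofs

Below, $\eta$ is a vector of independent symmetric signs. The first lemma is the symmetrization and contraction argument [14], with an offset.

**Lemma A.1.** *Assume (H1). Let $\mathcal S$ be a nonrandom set of paths on which $\|\delta\|_\infty\le2B$, with $B\ge1$, and put $\mu=c_0/(2B)$. Let $\mathrm{Pen}$ and $H$ be nonnegative continuous functions. If $\tilde\beta\in\mathcal S$ satisfies $G(\tilde\beta)+\mathrm{Pen}(\tilde\beta)\le G(\beta^*)+\mathrm{Pen}(\beta^*)$, then*
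$$\mathbb E\Big[\frac\mu4\|\delta(\tilde\beta)\|^2+H(\tilde\beta)\Big]\le\mathbb E\sup_{\beta\in\mathcal S}\big\{\langle\eta,\delta\rangle+A(\beta)\big\},$$
*where $A(\beta)=\mathrm{Pen}(\beta^*)-\mathrm{Pen}(\beta)+H(\beta)-\frac\mu4\|\delta\|^2$.*

**Proof.** Put $\ell_i(u)=\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i)$. For $|u|\le2B$,
$$\bar\ell_i(u):=\mathbb E\ell_i(u)=\int_0^u(F_i(v)-\tau)\,dv\ge\mu u^2/2 .$$
The left side of the claim is therefore at most $\mathbb E\sup\{\sum_i(\bar\ell_i-\ell_i)(\delta_i)+A\}$. By Jensen's inequality and symmetry, this is at most $\mathbb E\sup\{\sum_i\eta_i\varphi_i(\delta_i)+A\}$, where $\varphi_i=\ell_i'-\ell_i$ and $\ell_i'$ is an independent copy of $\ell_i$. Each $\varphi_i$ is 1-Lipschitz.

Fix $i$, and let $Z(\beta)$ collect all terms except the $i$-th. Averaging over $\eta_i$ gives
$$\tfrac12\sup_{\beta,\beta'}\{Z(\beta)+Z(\beta')+\varphi_i(\delta_i)-\varphi_i(\delta_i')\}\le\tfrac12\sup_{\beta,\beta'}\{Z(\beta)+Z(\beta')+|\delta_i-\delta_i'|\}.$$
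By symmetry in $(\beta,\beta')$ the absolute value can be dropped. So $\varphi_i$ can be replaced by the identity. Repeating this for every $i$ proves the lemma. ∎

**Lemma A.2.** *Let $Q=h^{-1}\sum_{|W|=h}P_W$, with $h\le n$. Then $\operatorname{tr}Q\le2pn/h$ and $\sum_W|W|^{-1}\le2n$. For every path,*
$$\delta=Q\delta+\sum_W|W|^{-1}D_W\delta .$$

**Proof.** There are $n+m-1\le2n$ windows of length $m$, which gives both inequalities.

For $a\in\{0,\dots,h-1\}$, consider the grid of windows $[a+lm,\,a+(l+1)m)$, with $l\in\mathbb Z$ and $m=2,4,\dots,h$. Summing over this grid and telescoping,
$$\sum_{|W|=h}P_W+\sum_WD_W=\sum_jP_{\{j\}}.$$
The right side fixes $\delta$, because $\delta_j=0$ whenever $x_j=0$. A window of length $m$ belongs to $h/m$ of the grids. Averaging over $a$ gives the identity. ∎

**Lemma A.3.** *Assume (H2) and $\kappa<1$. For large $n$ there are $g\in\mathbb R^n$ and $z_1,\dots,z_{n+1}\in\mathbb R^p$ such that $z_{t_k}=u_k$ for $0\le k\le K+1$, and*
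$$z_{i+1}-z_i=g_ix_i,\qquad \|z_i\|\le1-c_1\sqrt{d_i/n},\qquad \|g\|^2\le Cn^{-1}\log n,$$
*with a constant $c_1>0$.*

The square-root profile is borrowed from the piecewise constant case [8].

**Proof.** We treat one segment at a time. Choose a chain with $v_j-v_{j-1}=\alpha_jx(\sigma_j)$ and $\|v_j\|\le1-2\gamma$ for $0<j<M$, where $\gamma>0$. After inserting null steps, we may assume that the $x(\sigma_j)$ span $\mathbb R^p$.

For a small $a>0$, choose disjoint intervals $I_1<\dots<I_M$ in the segment, each of length $\lfloor an\rfloor$. We require that $I_1$ starts at $t_k$, that $I_M$ ends at $t_{k+1}-1$, and that $I_j$ lies within $Man+O(1)$ of $n\sigma_j$.

Put probability weights $\pi_i$ on each $I_j$. They are uniform for $1<j<M$. The first $l$ indices of $I_1$ have total weight $\sqrt{l/|I_1|}$, and so do the last $l$ indices of $I_M$. Then $\sum\pi_i^2\le Cn^{-1}\log n$.

For small $a$ and large $n$, every $x_i$ with $i\in I_j$ is close to $x(\sigma_j)$. By the spanning property, there are $\alpha_j'$ close to $\alpha_j$ with
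$$\sum_j\alpha_j'\sum_{i\in I_j}\pi_ix_i=u_{k+1}-u_k .$$
Set $g_i=\alpha_j'\pi_i$ on $I_j$ and $g_i=0$ elsewhere, and start from $z_{t_k}=u_k$.

If $a$ is fixed small enough, then between $I_1$ and $I_M$ the $z_i$ stay within $\gamma$ of the polygon $v_1,\dots,v_{M-1}$. So $\|z_i\|\le1-\gamma$ there. For $l\le|I_1|$ we have $z_{t_k+l}=(1-w)u_k+wv$, with $w=\sqrt{l/|I_1|}$ and $\|v-v_1\|\le\gamma$. Hence $\|z_{t_k+l}\|\le1-\gamma w$. The other end is symmetric. ∎

We also use the optimality conditions for (2), with a general norm $\nu$. There are $r_j\in\partial\rho_\tau(Y_j-x_j^\top\check\beta_j)$ such that
$$z_i:=\lambda^{-1}\sum_{j\ge i}r_jx_j\quad\text{satisfies}\quad z_1=z_{n+1}=0,\qquad z_i\in\partial\nu(\check\theta_i)\quad(2\le i\le n).\tag{5}$$
In particular, every $z_i$ lies in the dual unit ball.

### A.2. Proofs of the theorems and corollaries

**Proof of Theorem 3.1(i).** Put $U(\beta)=\sum_i\sqrt{d_i}\,\|\theta_i\|$ and $X(\beta)=\mathrm{TV}(\beta)-\mathrm{TV}(\beta^*)$. With $z$ and $g$ from Lemma A.3, summation by parts gives $\sum_i\langle z_i,\theta_i\rangle=\mathrm{TV}(\beta^*)-\langle g,\delta\rangle$. Therefore
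$$X\ge c_1U/\sqrt n-C\sqrt{\log n/n}\,\|\delta\|.\tag{6}$$

Let $m_k=\lfloor(t_k+t_{k+1})/2\rfloor$. On the middle half of segment $k$ we have $\|\Delta_i-\Delta_{m_k}\|\le CU/\sqrt n$. By (1),
$$\sqrt n\,\|\Delta_{m_k}\|\le C(\|\delta\|+U).$$
Within each segment, write $\Delta_j$ as $\Delta_{m_k}$ plus or minus the intervening jumps. Each $\theta_i$ then occurs for an interval of exactly $d_i$ indices $j$. It follows that
$$\frac1n\sum_j\|\Delta_j\|\le C(\|\delta\|+U)/\sqrt n.\tag{7}$$
By Hoeffding's inequality, with probability at least $1-1/n$ we have $\|\sum_{j\in I}\eta_jx_j\|\le C\sqrt{|I|\log n}$ for all intervals $I$. On that event the same expansion gives, for all $\beta$,
$$\langle\eta,\delta\rangle\le C\sqrt{\log n}\,(\|\delta\|+U).\tag{8}$$

Let $\mathcal S=\{\beta:\|\Delta_1\|+\mathrm{TV}(\Delta)\le4\mathrm{TV}(\beta^*)+1\}$. On this set $\|\delta\|_\infty\le C$. Let $\tilde\beta$ be the last point of the line segment from $\beta^*$ to $\check\beta$ that lies in $\mathcal S$. By convexity, Lemma A.1 applies to $\tilde\beta$ with
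$$\mathrm{Pen}=\lambda\mathrm{TV},\qquad H=\lambda\Big(\frac{X_+}2+\frac{c_1U}{4\sqrt n}\Big).$$
By (6),
$$-\lambda X+H\le-\frac{\lambda c_1U}{4\sqrt n}+C\lambda\sqrt{\log n/n}\,\|\delta\|.$$
For large $C_0$, the negative term absorbs the $U$ term of (8). When (8) fails, we still have $\langle\eta,\delta\rangle\le Cn$ on $\mathcal S$. Maximizing over $\|\delta\|$ gives
$$\mathbb E\big[\|\delta(\tilde\beta)\|^2+\lambda X(\tilde\beta)_++\lambda U(\tilde\beta)/\sqrt n\big]\le C\lambda^2n^{-1}\log n .$$

Since $\lambda=o(n/\log n)$, this and (7) show that $\mathrm{Err}(\tilde\beta)\to0$ in probability. Then both $\mathrm{TV}(\tilde\Delta)$ and $\|\tilde\Delta_1\|$ are at most $2\mathrm{TV}(\beta^*)+o_{\mathbb P}(1)$. So, with probability tending to one, $\tilde\beta$ is interior to $\mathcal S$ and equals $\check\beta$. ∎

**Proof of Theorem 3.1(ii).** Suppose that $\mathrm{Err}(\check\beta)\to0$ along a sequence of minimizers with $n\to\infty$. We show that $\kappa\le1$.

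For $1\le k\le K$, choose $a_k<t_k\le b_k$ such that $b_k-a_k=o(n)$ and $\Delta_{a_k},\Delta_{b_k}\to0$. The jumps in $(a_k,b_k]$ sum to $\vartheta_k+o(1)$. Since $\mathrm{TV}(\check\beta)\le\sum_k\|\vartheta_k\|+o(1)$,
$$\sum_{a_k<i\le b_k}\Big(\|\check\theta_i\|-\Big\langle\check\theta_i,\frac{\vartheta_k}{\|\vartheta_k\|}\Big\rangle\Big)\to0 .$$
Hence there is a nonzero jump, at some $i_k\in(a_k,b_k]$, whose direction tends to that of $\vartheta_k$. By (5) and upper semicontinuity of the subdifferential, $z_{i_k}\to u_k$.

Let $\Pi_t$ be the orthogonal projection onto $x(t)^\perp$. As a function of $t$ it is continuous and of bounded variation, so its variation over shrinking intervals tends to zero. Since $z_{i+1}-z_i$ is parallel to $x_i$,
$$\Pi_{(i+1)/n}z_{i+1}-\Pi_{i/n}z_i=(\Pi_{(i+1)/n}-\Pi_{i/n})z_{i+1}.$$
Summing between $i_k$ and $t_k$ gives $\Pi_{s_k}(z_{t_k}-u_k)\to0$. Thus $z_{t_k}=u_k+\alpha_kx(s_k)+o(1)$ for some scalars $\alpha_k$. This also holds for $k=0$ and $k=K+1$, with $\alpha_k=0$.

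Now fix a segment $k$. Start at $u_k$ and take the step $\alpha_kx(s_k)$, then the steps $z_{i+1}-z_i$ for $t_k\le i<t_{k+1}$, and finally the step $-\alpha_{k+1}x(s_{k+1})$. We arrive at $u_{k+1}+o(1)$. The discrepancy is removed by inserting $p$ steps of size $o(1)$, at fixed interior times where the values of $x$ form a basis. All intermediate points of the resulting chain have dual norm at most $1+o(1)$. So $\kappa_k\le1$. ∎

**Proof of Theorem 3.2.** Put $\psi_k(r)=\arcsin(r^{-1}\sin\psi_k)$ and $\gamma_j=|\omega(\sigma_{j+1})-\omega(\sigma_j)|$.

Consider a chain whose intermediate points have norm at most $r$, where $r>1$. Let
$$q_j=\langle v_j,e(\sigma_j)\rangle=\langle v_{j-1},e(\sigma_j)\rangle .$$
For $0\le\varrho\le1$, the function $\omega\mapsto\arcsin(\varrho\sin\omega)$ is 1-Lipschitz. Applying this with $\varrho=\|v_j\|/r$ gives
$$|\arcsin(q_{j+1}/r)-\arcsin(q_j/r)|\le\gamma_j .$$
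Summing, $|\psi_{k+1}(r)-\psi_k(r)|\le\Theta_k$. If $\kappa_k\le1$ we may let $r\downarrow1$. This proves the first assertion.

For the second, take $r<1$ so close to one that $|\psi_{k+1}(r)-\psi_k(r)|<\Theta_k$ and both angles are less than $\pi/2$ in absolute value. Choose a partition $\sigma_1<\dots<\sigma_M$ of the segment with
$$\sum_j\gamma_j\ge|\psi_{k+1}(r)-\psi_k(r)|,\qquad \max_j\gamma_j\le\frac\pi2-\max\big(|\psi_k(r)|,|\psi_{k+1}(r)|\big).$$
Choose a monotone sequence from $\chi_1=\psi_k(r)$ to $\chi_M=\psi_{k+1}(r)$ with $|\chi_{j+1}-\chi_j|\le\gamma_j$.

For $j<M$, consider the chord $\{v:\|v\|\le r,\ \langle v,e(\sigma_j)\rangle=r\sin\chi_j\}$. At its endpoints, $\langle v,e(\sigma_{j+1})\rangle$ takes the values $r\sin(\chi_j\pm\gamma_j)$. So the chord contains a point $v_j$ with $\langle v_j,e(\sigma_{j+1})\rangle=r\sin\chi_{j+1}$. Together with $v_0=u_k$ and $v_M=u_{k+1}$, these points form a chain. Hence $\kappa_k\le r<1$. ∎

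**Proof of Theorem 3.3.** We may assume that $a<1/6$. Put $R_0=n^{1/3-a}$ and $\xi_i=\tau-\mathbf 1_{\{\varepsilon_i<0\}}$.

For an integer $L$, cut the sample into consecutive blocks of length $L$ and a remainder. Call a block $[i_0,i_1)$ *steep* if, for every $i$ in its middle third,
$$\sum_{i_0\le j<i}\xi_j\ge2\sqrt L\qquad\text{and}\qquad\sum_{i\le j<i_1}\xi_j\ge2\sqrt L .$$
By Donsker's theorem, this has probability bounded away from zero for large $L$. Hoeffding's and Bernstein's inequalities, with union bounds, show that the following hold with probability tending to one.

- (a) $|\sum_{i\in I}\xi_i|\le\sqrt{|I|}\log n$ for all intervals $I$.
- (b) $\#\{i\in I:|\varepsilon_i|\le u\}\le C(|I|u+\log n)$ for all intervals $I$ and all $u\ge0$. It suffices to check $u\in\{1/n,2/n,\dots,1\}$.
- (c) For every $L\in[n^{a/4},n^{2/3}]$, every run of $\lceil n/(L\log n)\rceil$ consecutive blocks contains a proportion at least $c$ of steep blocks.

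On this event, suppose that some minimizer has $\|\delta\|^2\le R_0$. We show that $\mathrm{Err}(\check\beta)=o(1)$, uniformly over such minimizers. For large $n$ this contradicts Theorem 3.1(ii).

*Step 1: a basic inequality.* Put $T=1+\mathrm{TV}(\check\beta)$. Adding $\delta$ to the intercept of $\beta^*$ gives a path with the same fitted values as $\check\beta$. Hence
$$T\le1+\mathrm{TV}(\beta^*)+\mathrm{TV}(\delta)\le3\sqrt{nR_0}.$$
By (1), $\max_i\|\Delta_i\|\le C(T+\|\delta\|/\sqrt n)\le CT$. It follows that $\mathrm{TV}(\delta)\le CT$.

Let $L_0=\lceil\sqrt{nR_0}/T\rceil$. On each block of length $L_0$, and on the remainder, split $\delta$ into its mean and the deviation from the mean. Convexity of $\rho_\tau$, summation by parts and (a) give
$$\lambda\big(\mathrm{TV}(\check\beta)-\mathrm{TV}(\beta^*)\big)\le\langle\xi,\delta\rangle\le C\log n\,\big(\sqrt{nR_0/L_0}+T\sqrt{L_0}\big)\le CT\sqrt{L_0}\log n.\tag{9}$$

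*Step 2: the total variation.* From now on, blocks have length $L=\lceil n^{a/4}\rceil L_0$. Then $n^{a/4}\le L\le Cn^{2/3-a/4}$. Call a block $I$ *regular* if the restriction $\delta_I$ satisfies
$$\mathrm{TV}(\delta_I)\le\frac{L\log^2n}{n}\mathrm{TV}(\delta),\qquad \|\delta_I\|^2\le\frac{L\log^2n}{n}R_0 .$$
At most $2n/(L\log^2n)$ blocks are irregular. So every run in (c) contains more than $K$ steep regular blocks.

On a regular block,
$$\|\delta_I\|_\infty\le\|\delta_I\|/\sqrt L+\mathrm{TV}(\delta_I)\le Cn^{a/4}\sqrt{R_0/n}\,\log^2n=o(L^{-1/2}).$$
The multipliers in (5) satisfy $|r_i-\xi_i|\le\mathbf 1_{\{|\varepsilon_i|\le|\delta_i|\}}$. By (b), on a regular block,
$$\sum_{i\in I}|r_i-\xi_i|=o(\sqrt L).\tag{10}$$
On a steep regular block, the first coordinate of (5) now gives $2\lambda\ge\sum_{i\in I}r_i\ge2\sqrt L$. By (9),
$$\mathrm{TV}(\check\beta)-\mathrm{TV}(\beta^*)\le CTn^{-a/8}\log n .$$
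Therefore $T=O(1)$, the second term of $\mathrm{Err}(\check\beta)$ tends to zero, and $L$ is of exact order $n^{2/3-a/4}$.

*Step 3: there is no jump in the middle third of a steep regular block.* Suppose that $[i_0,i_1)$ is such a block, with a jump at $i$ in its middle third. Then $\|z_i\|=1$. Applying (b) to all blocks and the remainder, and using (a) and (5),
$$\lambda\le C\sqrt n\log n+C\sum_j|r_j-\xi_j|\le C\Big(\sqrt n\log n+\sqrt{nR_0}+L\,\mathrm{TV}(\delta)+\frac nL\log n\Big)\le CL .$$
By steepness and (10), we can write
$$\lambda(z_{i_0}-z_i)=\alpha x_i+w,\qquad \lambda(z_{i_1}-z_i)=-\alpha'x_i+w',\qquad \alpha,\alpha'\ge\sqrt L,$$
where $w$ and $w'$ have first coordinate zero. Summation by parts, (a) and (10) give $\|w\|+\|w'\|\le CL^{3/2}n^{-1}\log n=o(1)$.

One of $\alpha x_i$ and $-\alpha'x_i$ has nonnegative inner product with $z_i$. Let $v$ be the corresponding left side in the last display. Since $\|\lambda z_i+v\|\le\lambda$,
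$$L\le\|v\|^2\le-2\lambda\langle z_i,v\rangle\le2\lambda(\|w\|+\|w'\|)=o(L).$$
This is a contradiction.

*Step 4: the coefficients.* Every run in (c) contains a steep regular block $I$ with no true change-point. On its middle third, $\Delta_i$ equals a constant vector $b$. The Gram matrix of that third has smallest eigenvalue at least $cL^3/n^2$. Hence
$$\|b\|^2\le Cn^2L^{-3}\|\delta_I\|^2\le Cn^{-a/2}\log^2n\to0 .$$
Thus every index is within $O(n/\log n)$ of an index where $\Delta=o(1)$. Since $\mathrm{TV}(\Delta)=O(1)$, we get $n^{-1}\sum_i\|\Delta_i\|\to0$. ∎

**Proof of Theorem 4.1.** Put $a_W(\beta)=\sum_{i\ge2}\|D_WS_i(\theta_i)\|$. The penalty in (4) is
$$\mathrm{Pen}(\beta)=\lambda\sum_Wa_W(\beta)/|W| .$$
We have $f(\beta)=S_1(\beta_1)+\sum_{i\ge2}S_i(\theta_i)$ and $D_WS_1=0$. Hence $a_W(\beta)\ge\|D_Wf(\beta)\|$. By (H3), each window straddles at most one true change-point, so
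$$a_W(\beta^*)=\|D_Wf(\beta^*)\|.\tag{11}$$

Call $W$ *active* if it straddles one of $t_1,\dots,t_K$, and *inactive* otherwise. Fewer than $m$ windows of length $m$ straddle a given index, so $\sum_{W\text{ active}}|W|^{-1}\le KJ$. Define
$$e_W(\beta)=\begin{cases}a_W(\beta)-\|D_Wf(\beta)\|,&W\text{ active},\\ a_W(\beta),&W\text{ inactive},\end{cases}\qquad\qquad \mathcal E(\beta)=\sum_W\frac{e_W(\beta)}{|W|}.$$
All $e_W$ are nonnegative. If $d_i\ge h$, every window that straddles $i$ is inactive. Hence $\mathcal E(\beta)\ge\sum_{d_i\ge h}N_i(\theta_i)$.

By (11), and since $D_Wf(\beta^*)=0$ for inactive $W$,
$$a_W(\beta^*)-a_W(\beta)+\tfrac12e_W(\beta)\le\begin{cases}\|D_W\delta\|,&W\text{ active},\\-\tfrac12\|D_W\delta\|,&W\text{ inactive}.\end{cases}$$
Lemma A.2 gives, for every $y\in\mathbb R^n$,
$$\langle y,\delta\rangle=\langle Qy,\delta\rangle+\sum_W\frac{\langle D_Wy,D_W\delta\rangle}{|W|},\qquad \|\delta\|^2=\langle Q\delta,\delta\rangle+\sum_W\frac{\|D_W\delta\|^2}{|W|}.$$
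Combining these relations by the Cauchy–Schwarz inequality, we obtain for every path
$$\langle y,\delta\rangle+\mathrm{Pen}(\beta^*)-\mathrm{Pen}(\beta)+\frac\lambda2\mathcal E(\beta)\le\Gamma(y)\|\delta\|,\tag{12}$$
where
$$\Gamma(y)^2=\langle Qy,y\rangle+\sum_{W\text{ active}}\frac{(\|D_Wy\|+\lambda)^2}{|W|}+\sum_{W\text{ inactive}}\frac{(\|D_Wy\|-\lambda/2)_+^2}{|W|}.$$

Let $y$ be random, with $\mathbb Ee^{\langle v,y\rangle}\le e^{\|v\|^2/2}$ for all $v$. Then $\mathbb E\langle Qy,y\rangle\le2pn/h$. Also $\mathbb E\|D_Wy\|^2\le p\le\lambda^2/16$, so $\mathbb E(\|D_Wy\|+\lambda)^2\le2\lambda^2$. With an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|D_Wy\|^2/4}=\mathbb Ee^{\langle D_Wg,y\rangle/\sqrt2}\le\mathbb Ee^{\|D_Wg\|^2/4}\le2^{p/2}.$$
Since $u_+\le4e^{u/4-1}$ and $\lambda^2\ge16(p+\log h)$,
$$\mathbb E(\|D_Wy\|-\lambda/2)_+^2\le\mathbb E(\|D_Wy\|^2-\lambda^2/4)_+\le4e^{-1}2^{p/2}e^{-\lambda^2/16}\le1/h .$$
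Consequently
$$\mathbb E\Gamma(y)^2\le2pn/h+2\lambda^2KJ+2n/h\le2R .$$

For the quantile loss, note that $\beta^*\in\mathcal B$ and apply Lemma A.1 with $\mathcal S=\mathcal B$ and $H=\lambda\mathcal E/2$. By (12) with $y=\eta$,
$$\mathbb E\Big[\frac\mu4\|\delta(\hat\beta)\|^2+\frac\lambda2\mathcal E(\hat\beta)\Big]\le\mathbb E\sup_{u\ge0}\Big\{\Gamma(\eta)u-\frac\mu4u^2\Big\}\le\frac{2R}\mu.\tag{13}$$
This gives both bounds.

For least squares, compare the objective at $\hat\beta$ and at $\beta^*$, and use (12) with $y=\varepsilon$. This gives
$$\tfrac12\|\delta\|^2+\tfrac\lambda2\mathcal E(\hat\beta)\le\Gamma(\varepsilon)\|\delta\|\le\Gamma(\varepsilon)^2+\tfrac14\|\delta\|^2 .$$
Taking expectations yields the final bound of (13) with $\mu=1$. ∎

**Proof of Corollary 4.1.** Here $R=O(\log^2n)$, which gives the risk bound. By (13), it remains to show that $\mathrm{Err}(\beta)\to0$ for every deterministic sequence in $\mathcal B$ with $\|\delta\|+\mathcal E(\beta)=o(\sqrt n)$.

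Fix a small $a>0$. Let $W\subset\{1,\dots,n\}$ be a window of length at least $an/2$, and let $w$ be the first index of its right half. Applying (1) on both halves,
$$\|D_WS_w(\theta)\|^2=\min_b\Big\{\sum_{j\in W'}(x_j^\top b)^2+\sum_{j\in W''}\big(x_j^\top(\theta-b)\big)^2\Big\}\ge c_an\|\theta\|^2.\tag{14}$$
Moreover,
$$\|S_i(\theta)-S_w(\theta)\|\le C\sqrt{|i-w|}\,\|\theta\|.\tag{15}$$

Take a dyadic $m\in(an/2,an]$. If $d_i\ge an$, the windows of length $m$ that straddle $i$ lie in one segment and are inactive. By (14) and (15), a fixed proportion of them satisfy $\|D_WS_i(\theta)\|\ge c_a'\sqrt n\,\|\theta\|$. Hence
$$\sum_{d_i\ge an}\|\theta_i\|\le C_a\mathcal E(\beta)/\sqrt n\to0 .$$
The left side still tends to zero if $a=a_n\to0$ slowly enough. Since $\beta$ is constant near both ends, its remaining jumps lie in the clusters $\mathcal C_k=\{i:|i-t_k|<a_nn\}$, $1\le k\le K$. By (1) and $\|\delta\|=o(\sqrt n)$, we have $\Delta_i\to0$ uniformly outside the clusters. In particular, $v:=\sum_{i\in\mathcal C_k}\theta_i\to\vartheta_k$.

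It remains to show that $T_k:=\sum_{i\in\mathcal C_k}\|\theta_i\|\to\|\vartheta_k\|$. Since $\sum_{|W|=h}e_W\le h\mathcal E(\beta)$, there is an active window of length $h$ with $|w-t_k|=o(n)$ and $e_W=o(\sqrt n)$. By (H3) it lies inside the sample. Put $A=n^{-1/2}D_WS_w$. By (14), the singular values of $A$ lie between two positive constants. The triangle inequality and (15) give
$$\sum_{i\in\mathcal C_k}\|A\theta_i\|-\|Av\|\le e_W/\sqrt n+o(1)\,T_k .$$
So $T_k$ is bounded, and the numbers $\pi_i=\|A\theta_i\|/\|Av\|$, $i\in\mathcal C_k$, satisfy $\sum\pi_i\to1$. Furthermore,
$$\sum_{\pi_i>0}\pi_i^{-1}\|A(\theta_i-\pi_iv)\|^2=2\|Av\|^2\Big(\sum\pi_i-1\Big)\to0 .$$
By the Cauchy–Schwarz inequality, $\sum_{i\in\mathcal C_k}\|\theta_i-\pi_iv\|\to0$. Therefore $T_k\to\|\vartheta_k\|$ and $\mathrm{TV}(\beta)\to\mathrm{TV}(\beta^*)$. The path is then bounded, and the clusters have length $o(n)$, so $n^{-1}\sum_i\|\Delta_i\|\to0$ as well. ∎

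**Proof of Corollary 4.2.** By Markov's inequality, $\|\delta(\hat\beta)\|\le\zeta$ with probability at least $1-\alpha$. We work on this event. Each $M_I$ is 1-Lipschitz. Hence every flagged interval straddles a true change-point, and every interval $[t_k-l_k,t_k+l_k)$ is flagged.

Flagged intervals that straddle the same change-point intersect. Those that straddle different change-points are separated, because their lengths are at most $h/2$. So there are exactly $K$ components.

A shortest flagged interval in the $k$-th component contains $t_k$ and has length at most $2l_k$. It straddles a jump of $\hat\beta$, since otherwise $M_I(f(\hat\beta))=0$. ∎
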